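# Asynchronous Frank-Wolfe Algorithms with Optimal Oracle Complexity for Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for asynchronous Frank-Wolfe algorithms on non-convex finite sums deteriorate with the delay $\tau$. With $n$ components, reaching a Frank-Wolfe gap of $\epsilon$ costs $O(\tau/\epsilon^2)$ linear optimizations and $O(\tau^2/\epsilon^4)$ or $O(n+\tau n^{2/3}/\epsilon^2)$ gradients. We propose two wait-free algorithms, AsyRFW and AsyRFW+, that reduce these costs to $O(1/\epsilon^2)$ linear optimizations and $O((\min\{\sqrt n,1/\epsilon\}+\tau)/\epsilon^2)$ gradients. They also converge with no delay bound, under adversarial scheduling and crashes. With $P$ threads, they then use $O(P/\epsilon^2)$ linear optimizations and $O((\min\{\sqrt n,1/\epsilon\}+P)/\epsilon^2)$ gradients, and we prove that both counts are optimal. In particular, we show that linear optimizations admit no parallel speedup on non-convex problems. Every randomized method needs $\Omega(1/\epsilon^2)$ successive batches of them, even if it knows the objective completely and may also use projections.

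## 1 Introduction

Asynchronous methods keep every core of a machine busy by letting threads work with outdated information, as in Hogwild! [Recht *et al.*, 2011]. This pays off only if the total work does not grow in proportion to the delay. For models with structured constraints, such as a trace-norm bound, Frank-Wolfe algorithms are attractive because they replace projections by linear optimizations. We study how far the two ideas can be combined for the problem

$$\min_{x\in\mathcal M} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

with smooth, possibly non-convex $f_i$ and a compact convex set $\mathcal M\subset\mathbb R^d$.

Sequential algorithms for (1) were analyzed by [Lacoste-Julien, 2016; Reddi *et al.*, 2016]. Their gradient complexity was improved by [Yurtsever *et al.*, 2019; Shen *et al.*, 2019] using recursive estimators [Nguyen *et al.*, 2017; Fang *et al.*, 2018]. Our starting point is [Gu *et al.*, 2019], which introduced the asynchronous algorithms AsySFW and AsySVFW and proved an $O(\sqrt{\tau/T})$ rate after $T$ iterations. The resulting work bounds are at least linear in $\tau$, so they do not imply a speedup. Moreover, those iterates can leave $\mathcal M$, and the bounds involve the diameter of a box enclosing $\mathcal M$. For the $\ell_1$ and trace-norm balls, this is $\sqrt d$ times the true diameter.

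More is known without constraints. [Mishchenko *et al.*, 2022; Koloskova *et al.*, 2022] replaced the maximum delay of asynchronous SGD by the number of workers, and [Alistarh *et al.*, 2018] studied adaptive schedulers. [Tyurin *et al.*, 2024] treated variance reduction with heterogeneous workers. The closest result to our upper bounds is [Jiang *et al.*, 2026], which obtains an additive delay term for recursive estimators on a central server, under average smoothness. Its finite-sum methods either wait for each full gradient or assume a bound on its completion time. The cost of accessing a feasible set does not arise in these works.

As for lower bounds, convex problems require $\Omega(1/\epsilon)$ linear optimizations [Jaggi, 2013; Lan, 2013]. [Buzaglo and Kornowski, 2026] proved an $\Omega(\epsilon^{-4})$ stochastic gradient bound for the Frank-Wolfe gap, for zero-respecting methods and with smoothness required only of $f$. [Peng *et al.*, 2026] proved an $\Omega(\sqrt n/\epsilon^2)$ bound for unconstrained sums of smooth components. These results leave open whether parallel linear optimizations help. Table 1 compares our answer with the earlier bounds.

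| Algorithm | Reference | Delays | Gradients | Linear optimizations |
|---|---|---|---|---|
| SPIDER-FW | [Yurtsever *et al.*, 2019] | Sequential | $\sqrt N/\epsilon^2$ | $1/\epsilon^2$ |
| AsySFW | [Gu *et al.*, 2019] | $\le\tau$ | $\tau^2/\epsilon^4$ | $\tau/\epsilon^2$ |
| AsySVFW | [Gu *et al.*, 2019] | $\le\tau$ | $n+\tau n^{2/3}/\epsilon^2$ | $\tau/\epsilon^2$ |
| AsyRFW(+) | Theorems 1, 2 | $\le\tau$ | $(\sqrt N+\tau)/\epsilon^2$ | $1/\epsilon^2$ |
| AsyRFW(+) | Theorems 1, 2 | Arbitrary | $(\sqrt N+P)/\epsilon^2$ | $P/\epsilon^2$ |
| Lower bound | Corollary 1 | Arbitrary | $(\sqrt N+P)/\epsilon^2$ | $P/\epsilon^2$ |

Table 1: Orders of complexity for (1), with $N=\min\{n,\epsilon^{-2}\}$, $\tau\ge1$ and the other problem constants fixed.

**Contributions.**

1. We give asynchronous Frank-Wolfe algorithms with feasible iterates. A bounded delay adds to their gradient cost and does not affect their number of linear optimizations. They also tolerate arbitrary delays.
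2. We prove that $\Omega(1/\epsilon^2)$ batches of linear optimizations or projections are necessary, even for a known objective.
3. We prove the matching gradient lower bound on a domain of fixed diameter. Together, these results determine both oracle complexities under arbitrary delays.

**Organization.** Section 2 describes the algorithms, Section 3 states their rates, and Section 4 states the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Asynchronous Recursive Frank-Wolfe Algorithms

We first present AsyRFW, which estimates snapshot gradients by sampling. We then present AsyRFW+, which tracks them exactly.

### 2.1 AsyRFW Algorithm

A shared counter numbers the iterations. A *round* consists of $m$ consecutive iterations, and an *epoch* consists of $q$ consecutive rounds. Round $k$ has one iterate $x_k$, held in a cell that can be filled only once. Epoch $s$ has a snapshot $\widetilde x^s=x_{sq-1}$ and a shared gradient estimate $v^s$. Threads read these estimates and add to them one coordinate at a time, without locks.

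**Algorithm 1** AsyRFW

**Parameter:** Positive integers $q,m,K$, learning rate $\gamma\in(0,1]$, and $T=m(q+K+1)$.

**Initialize:** $x_k=x_0\in\mathcal M$ for all integers $k\le q$. Later cells are empty. The counter and all $v^s$ are zero.

Each thread repeats:

1. Take the next number $t$ from the counter, and stop if $t\ge T$. Set $k=\lfloor t/m\rfloor$ and $s=\lfloor k/q\rfloor$.
2. If the cell of $x_k$ is empty, call Step$(k-1)$.
3. If $t=km$ and $q\le k<q+K$, call Step$(k)$.
4. Draw $i_t$ uniformly from $\{1,\dots,n\}$. Add $\delta_t=\frac1m(\nabla f_{i_t}(x_k)-\nabla f_{i_t}(x_{k-1}))$ to $v^s$ and to $v^{s+1}$.
5. Add $\xi_t=\frac1{qm}\nabla f_{i_t}(\widetilde x^s)$ to $v^{s+1}$.

**Step$(k)$:** Read $v^{\lfloor k/q\rfloor}$ into $\widehat v$, and compute $\widehat d\in\arg\min_{y\in\mathcal M}\langle\widehat v,y\rangle$. Install $x_k+\gamma(\widehat d-x_k)$ as $x_{k+1}$, unless that cell has been filled.

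**Output:** One of $x_q,\dots,x_{q+K-1}$, chosen uniformly and independently of the run.

Thus one thread solves the linear subproblem while the others compute gradients. If it is late, the others repeat its work in line 2. This is the helping technique of wait-free computing [Herlihy, 1991].

### 2.2 AsyRFW+ Algorithm

Let $q=\lceil\sqrt n\rceil\le m$ and $\bar n=n\lfloor qm/n\rfloor$, so that $\bar n\ge qm/2$. AsyRFW+ uses two more shared vectors $u^0,u^1$, initially zero. They track the changes of the snapshot gradient over the even and the odd epochs.

**Algorithm 2** AsyRFW+

Each thread obtains $\nabla f(x_0)$ and then runs Algorithm 1 with two changes.

- **Line 5** becomes the following. Set $r=t-sqm$ and $j=1+(r\bmod n)$. If $r<\bar n$, add $\xi_t=\frac1{\bar n}(\nabla f_j(\widetilde x^s)-\nabla f_j(\widetilde x^{s-2}))$ to $u^{s\bmod2}$. Otherwise set $\xi_t=0$.
- **Step$(k)$** reads $\nabla f(x_0)+u^{(s-1)\bmod2}+v^s$ into $\widehat v$, where $s=\lfloor k/q\rfloor$.

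The initial gradient can also be computed without waiting. Split the $P$ threads into $\lceil P/q\rceil$ groups of size at most $q$. The members of a group take indices from a group counter. After each index, a member publishes its processed indices and their gradient sum with one pointer write. On receiving a number above $n$, it reads the records of its group and itself evaluates the components they miss, of which there are fewer than $q$. This costs at most $n+q^2$ gradients per group, and at most $2q(q+P)$ in total.

### 2.3 Discussions

1. **Solving the Subproblem:** A linear optimization may last a whole round before any work is duplicated. Late gradient terms are added whenever they arrive.
2. **Parallel Computing Environment:** Besides the atomic coordinate additions of [Gu *et al.*, 2019], we use a fetch-and-increment counter, and we fill cells by compare-and-swap on a pointer. When all delays are below $m$, each cell has one writer and a plain write suffices.

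## 3 Convergence Analysis

We list the assumptions, explain the obstacles, and then state the rates.

### 3.1 Basic Assumptions and Notations

**Assumption 1 (Lipschitz smoothness)** *Every $\nabla f_i$ is $L$-Lipschitz.*

This is the usual two-sided condition, as in [Reddi *et al.*, 2016]. The assumption of the same name in [Gu *et al.*, 2019] displays only the upper quadratic inequality.

**Assumption 2 (Bounded gradients)** *$\|\nabla f_i(x)\|\le G$ for all $i$ and all $x\in\mathcal M$.*

**Assumption 3 (Shared memory)** *Operations on a single coordinate, counter or pointer are atomic. A scheduler interleaves the $P$ threads and sees the whole past, including the sampled indices. It may suspend all but one of the threads forever.*

**Assumption 4 (Bound of delay)** *Iteration $t$ finishes before iteration $t+\tau+1$ starts.*

We use Assumption 4 only where stated. Since $P$ simultaneous iterations already cause a delay of $P-1$, we take $\tau\ge P-1$.

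**Notations.**

- $\|\cdot\|$ is the Euclidean norm, and $D$ bounds the diameter of $\mathcal M$ itself.
- $\Delta$ bounds $f(x_0)-\min_{\mathcal M}f$.
- $g(x)=\max_{y\in\mathcal M}\langle\nabla f(x),x-y\rangle$ is the Frank-Wolfe gap.
- $K_\epsilon=L\Delta D^2/\epsilon^2$.

### 3.2 Difficulties of the Analysis

**Feasibility:** A mixture of coordinates from several feasible points need not be feasible. Our algorithms read only gradient estimates inconsistently, so every iterate is a convex combination of feasible points.

**Sample-Dependent Delays:** The scheduler can withhold the samples it dislikes, which biases $\widehat v$. As in [Mania *et al.*, 2017; Jiang *et al.*, 2026], we compare $\widehat v$ with an ideal sum of all terms and bound the missing terms pathwise. Fewer than $P$ terms from earlier rounds are missing, however old they are.

**Unfinished Snapshots:** A missing term of a freshly computed full gradient can have norm $G/n$, which does not shrink with $\epsilon$. Algorithm 2 accumulates differences of snapshots instead, so that a missing term has norm $O(L\gamma D/m)$.

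### 3.3 Convergence Rate Analysis

**AsyRFW:** We begin with sampled snapshots.

**Theorem 1** *Let $m\ge\max\{q,P\}$. Under Assumptions 1, 2 and 3, the iterates of AsyRFW lie in $\mathcal M$, and*

$$\frac1K\sum_{k=q}^{q+K-1}\mathbb E\,g(x_k)\le\frac{\Delta}{\gamma K}+5\gamma LD^2+\frac{2GD}{q}.\tag{2}$$

*The algorithm uses at most $3T$ gradients and at most $PK$ linear optimizations. If Assumption 4 holds with $\tau<m$, it uses exactly $K$ linear optimizations.*

**Remark 1** *For $\epsilon\le\min\{\Delta,LD^2\}$, take $\gamma=\epsilon/(18LD^2)$, $K=\lceil36K_\epsilon\rceil$ and $q=\lceil9GD/\epsilon\rceil$. Then (2) is at most $\epsilon$. With $m=\max\{q,P\}$, the number of gradients is*

$$O\big((GD/\epsilon+P)(GD/\epsilon+K_\epsilon)\big).$$

*Under Assumption 4, the choice $m=\max\{q,\tau+1\}$ replaces $P$ by $\tau+1$ and uses $O(K_\epsilon)$ linear optimizations.*

**AsyRFW+:** Exact snapshots remove the need for bounded gradients.

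**Theorem 2** *Let $q=\lceil\sqrt n\rceil$ and $m\ge\max\{q,P\}$. Under Assumptions 1 and 3, the iterates of AsyRFW+ lie in $\mathcal M$, and*

$$\frac1K\sum_{k=q}^{q+K-1}\mathbb E\,g(x_k)\le\frac{\Delta}{\gamma K}+9\gamma LD^2.\tag{3}$$

*The algorithm uses at most $8T$ gradients, including initialization. Its number of linear optimizations is as in Theorem 1.*

**Remark 2** *With $\gamma$, $K$ and $m$ chosen as in Remark 1, (3) is at most $\epsilon$. The number of gradients is $O((\sqrt n+P)(\sqrt n+K_\epsilon))$, again with $\tau+1$ in place of $P$ for the second choice of $m$. Hence up to $\sqrt n$ threads keep the sequential cost $O(n+\sqrt nK_\epsilon)$ under every schedule.*

## 4 Lower Bounds

We first define the oracle model, and then show that the costs above cannot be reduced.

### 4.1 Setup

Throughout this section, $c>0$ is a sufficiently small absolute constant, and

$$\epsilon\le c\Delta,\qquad \Delta\le LD^2\le GD,\qquad N=\min\{n,(LD^2/\epsilon)^2\}.\tag{4}$$

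An *instance* is a problem (1), in any dimension, with $x_0=0$, that satisfies Assumptions 1 and 2 and the bounds $D$ and $\Delta$. There are two kinds of queries.

- A *gradient query* returns $f_i(x)$ and $\nabla f_i(x)$ for any chosen $i$ and $x\in\mathbb R^d$.
- A *set query* asks either for the least-norm minimizer of a linear function over $\mathcal M$, or for the Euclidean projection of a point onto $\mathcal M$.

The queries in a *batch* are all chosen before any of them is answered. A randomized algorithm *solves* an instance if its output $x$ is almost surely feasible and $\mathbb E\,g(x)\le\epsilon$. Query counts are worst-case.

### 4.2 Results and Discussions

**Theorem 3** *Assume (4) and let $Q\ge1$. There is a function $f$, in dimension at most $\mathrm{poly}(LD^2/\epsilon)\log(2Q)$, with the following property. Every algorithm that knows $f$ and makes at most $cK_\epsilon$ batches of at most $Q$ set queries fails to solve some instance with $f_1=\dots=f_n=f$.*

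**Theorem 4** *Assume (4) and let $Q\ge1$. An algorithm that is given $\mathcal M$ explicitly fails to solve some instance if it makes either (a) at most $c\sqrt NK_\epsilon$ gradient queries, or (b) at most $cK_\epsilon$ batches of at most $Q$ gradient queries.*

We now apply these theorems to arbitrary programs for $P$ threads. An *iteration* is a block of one thread's code that terminates without help from other threads. A program is *non-blocking* if, from every reachable state, any thread that runs alone eventually produces the output. Both of our algorithms are non-blocking.

**Corollary 1** *Assume (4).*

1. *A non-blocking algorithm that solves every instance under every schedule needs $\Omega((\sqrt N+P)K_\epsilon)$ gradient queries and $\Omega(PK_\epsilon)$ set queries.*
2. *Let $P=\tau+1$. An algorithm that solves every instance under Assumption 4 needs $\Omega(\sqrt NK_\epsilon)$ gradient queries and $\Omega(K_\epsilon)$ set queries. If each iteration makes at most one set query, it needs $\Omega((\tau+1)K_\epsilon)$ iterations, whatever its mini-batch size.*

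**Remark 3** *Suppose also that $G=O(LD)$. Since $\sqrt N\le K_\epsilon$, the better of our two algorithms matches part 1 up to constant factors. Under Assumption 4, it is optimal in linear optimizations. It is also optimal in iterations among methods with one set query and $O(1)$ gradient queries per iteration.*

**Remark 4** *Part 2 explains the factor $\tau$ in [Gu et al., 2019]. A method that returns a feasible point and solves one linear subproblem in every iteration must solve $\Omega(\tau/\epsilon^2)$ of them, even with exact gradients. Our algorithms avoid this cost because most of their iterations solve none.*

## 5 Conclusion

We determined the gradient and linear optimization complexities of non-blocking non-convex Frank-Wolfe methods. Gradient work can be shared by up to $\sqrt N$ threads at a constant-factor loss, whereas linear optimizations cannot be parallelized in the worst case. The lower bounds use high-dimensional instances in the range (4), and they leave room for gains on particular sets or in low dimension.

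## Appendix

### A. Proofs of Theorems 1 and 2

**Lemma 1** *Let $m\ge P$. Every call of Step$(k)$ finds $x_k$ installed, and $x_{q+K}$ is installed before any thread stops. Step$(k)$ is called at most $P$ times. Under Assumption 4 with $\tau<m$, it is called exactly once for each $q\le k<q+K$.*

*Proof.* Let $k\le q+K$. When a thread takes a number $t\ge(k+1)m$, at most $P-1<m$ earlier iterations are unfinished. So some iteration of round $k$ has passed line 2, and $x_k$ is installed. This covers the calls of Step$(k)$ from line 2 and the claim about stopping. A call from line 3 comes after line 2 of the same iteration, so it also finds $x_k$.

The cell of $x_{k+1}$ is full once Step$(k)$ returns, so no thread calls Step$(k)$ twice. If $\tau<m$, iteration $km$ finishes before round $k+1$ starts, and line 2 never makes a call. ∎

The cells are therefore filled in increasing order, all iterates are feasible, and $\|x_k-x_{k-1}\|\le\gamma D$. An iteration uses at most three gradients in Algorithm 1 and four in Algorithm 2. The initialization of Algorithm 2 uses at most $2q(q+P)\le4T$. This proves the stated counts.

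Let $\widehat v_k$ and $\widehat d_k$ be the vectors in the call that installs $x_{k+1}$, and put $\ell=L\gamma D$.

**Lemma 2** *For $q\le k<q+K$, the error $\mathbb E\|\widehat v_k-\nabla f(x_k)\|$ is at most $4.5\ell+2G/q$ in Algorithm 1, and at most $8.5\ell$ in Algorithm 2.*

*Proof.* Generate all indices $i_t$ in advance, and reveal each one only at line 4 of its iteration. This defines $\delta_t$ and $\xi_t$ even for iterations that never finish.

Let $\mathcal F_k$ be generated by $\{i_t:t<km\}$ and by any randomness of the scheduler and of the linear solver. For $k>q$, no index of a round $k'\ge k$ is revealed before $x_k$ is installed. For $k\le q$, the point $x_k$ is fixed. Hence $x_k$ is $\mathcal F_k$-measurable.

We have $\|\delta_t\|\le\ell/m$ and $\|\xi_t\|\le\beta/m$. Here $\beta=G/q$ in Algorithm 1. In Algorithm 2 we can take $\beta=4\ell$, because $\|\widetilde x^s-\widetilde x^{s-2}\|\le2q\gamma D$ and $\bar n\ge qm/2$.

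*The ideal estimate.* Let $s=\lfloor k/q\rfloor\ge1$. If the read contained exactly the additions of the iterations $t<km$, it would equal

$$\bar v_k=a+\sum_{t=(s-1)qm}^{km-1}\delta_t,$$

where $a$ is the snapshot part. In Algorithm 1, $a$ averages $qm$ component gradients at $\widetilde x^{s-1}$, with indices independent of that point. So $\mathbb E\|a-\nabla f(\widetilde x^{s-1})\|\le G/\sqrt{qm}\le G/q$. In Algorithm 2, $a$ is $\nabla f(x_0)$ plus the terms $\xi_t$ of epochs $s-1,s-3,\dots$. These telescope, giving $a=\nabla f(\widetilde x^{s-1})$.

Given $\mathcal F_r$, the sum of the $\delta_t$ of round $r$ has mean $\nabla f(x_r)-\nabla f(x_{r-1})$ and variance at most $\ell^2/m$. The centered sums are martingale differences, and $\bar v_k$ contains fewer than $2q\le2m$ of them. Therefore

$$\mathbb E\|\bar v_k-\nabla f(x_{k-1})\|\le\mathbb E\|a-\nabla f(\widetilde x^{s-1})\|+\sqrt2\,\ell.\tag{5}$$

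*The actual read.* It starts after the number $km$ is taken, and it ends before $x_{k+1}$ is installed. Thus it differs from $\bar v_k$ in only two ways.

- It may miss some coordinates of the additions of at most $P-1$ iterations $t<km$.
- It may contain some coordinates of the $m$ vectors $\delta_t$ of round $k$.

Indeed, the $\xi_t$ of round $k$ go to a vector that is not read, and later rounds have written nothing yet. Deleting coordinates does not increase the Euclidean norm, so in every execution

$$\|\widehat v_k-\bar v_k\|\le(P-1)\frac{\ell+\beta}{m}+\ell\le2\ell+\beta.\tag{6}$$

Add (5), (6) and $\|\nabla f(x_k)-\nabla f(x_{k-1})\|\le\ell$, and use $3+\sqrt2<4.5$. ∎

To finish, let $y_k$ attain the maximum in $g(x_k)$. Since $\langle\widehat v_k,\widehat d_k-y_k\rangle\le0$, we have

$$\langle\nabla f(x_k),\widehat d_k-x_k\rangle\le-g(x_k)+D\|\widehat v_k-\nabla f(x_k)\|.$$

Smoothness then gives

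$$\gamma g(x_k)\le f(x_k)-f(x_{k+1})+\gamma D\|\widehat v_k-\nabla f(x_k)\|+\tfrac12L\gamma^2D^2.$$

Summing over $k$, taking expectations and applying Lemma 2 proves (2) and (3). ∎

### B. Tools for the Lower Bounds

Notation introduced from here on is independent of Appendix A.

Fix a smooth odd function $\psi$ with $0\le\psi'\le1$, equal to the identity on $[-1,1]$ and constant on $[2,\infty)$. In any dimension, define $\sigma(y)=\psi(\|y\|)y/\|y\|$, with $\sigma(0)=0$. This map is the identity on the unit ball $\mathbb B$, and $\|\sigma\|\le2$. Its first two derivatives are bounded independently of the dimension, because $\sigma(y)=\chi(\|y\|^2)y$ for a smooth $\chi$ with $\chi^{(l)}(t)=O((1+t)^{-1/2-l})$.

For $\theta$ uniform on the unit sphere of $\mathbb R^p$ and a fixed vector $u$, the spherical cap bound [Ball, 1997] states that

$$\Pr\big(|\langle u,\theta\rangle|>\alpha\|u\|\big)\le2e^{-p\alpha^2/2}.\tag{7}$$

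**Rescaling.** Both constructions have parameters $\kappa\ge1$, $R\ge8$ and an integer $J$ with $2\le J\le\kappa R^2/36$. They yield components $F_i$, with mean $F$, and a set $\mathcal M\ni0$. For an absolute constant $C$, these satisfy:

- $\nabla F_i$ is $C\kappa$-Lipschitz and has norm at most $C\kappa R$ on $\mathcal M$.
- $\mathcal M$ has diameter at most $4R$, and $F(0)-\min_{\mathcal M}F\le CJ$.
- With probability at least $3/4$ over the construction and the algorithm, the output is infeasible or has gap at least $R/C$.

Choose

$$R=\frac{LD^2}{32C^2\kappa\epsilon},\qquad J=\Big\lfloor\frac{\kappa R^2\Delta}{36LD^2}\Big\rfloor,\qquad\lambda=\frac D{4R},$$

and use the components $\frac{L\lambda^2}{C\kappa}F_i(x/\lambda)$ on the set $\lambda\mathcal M$. They are $L$-smooth, with gradients at most $LD/4\le G$ on that set. The diameter is at most $D$, and the initial suboptimality is at most $L\lambda^2J/\kappa\le\Delta$. A gap of $R/C$ becomes $2\epsilon$. By averaging, some fixed instance is not solved.

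By (4), we have $J\le\kappa R^2/36$ and $K_\epsilon\ge LD^2/\epsilon$. So there is an absolute constant $c_1>0$ such that

$$1\le\kappa\le c_1LD^2/\epsilon\quad\Longrightarrow\quad R\ge8,\quad J\ge2,\quad J=\Theta(K_\epsilon/\kappa).\tag{8}$$

Taking $c\le c_1$ makes $\kappa=1$ admissible.

### C. Proof of Theorem 3

The set hides a sequence of directions, each of which is needed to uncover the next. The objective has no approximately stationary feasible point before the last direction is used. The decreasing radii below adapt the decreasing offsets in the parallel lower bound of [Nemirovski, 1994]. The use of a non-convex chain follows [Carmon *et al.*, 2020].

**The objective.** Take $\kappa=1$. Write $x=(y^1,z^1,\dots,y^J,z^J)$, with blocks in $\mathbb R^p$. Fix a unit vector $\theta_0$, put $z^0=\theta_0$, and define

$$F(x)=-\sum_{j=1}^J\langle\sigma(z^{j-1}),\sigma(y^j)\rangle.$$

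The summands involve disjoint blocks. Hence, for an absolute constant $C_0\ge1$, the gradient is $C_0$-Lipschitz, $\|\nabla F\|\le C_0\sqrt J$, and $|F|\le C_0J$.

**The set.** Draw independent uniform unit vectors $\theta_1,\dots,\theta_J$. Let $w_j$ have $\theta_{j-1}$ in block $y^j$, $\theta_j$ in block $z^j$, and zeros elsewhere. Put $Wa=\sum_ja_jw_j$ and $\eta=1/(20C_0J)$, and define

$$A_l=\{a\in\mathbb R_+^J:\|a\|\le R,\ a_j=0\text{ for }j>l\},$$

$$\mathcal M_r=\operatorname{conv}\bigcup_{l=0}^r\big(WA_l+(J-l)\eta\mathbb B\big),\qquad\mathcal M=\mathcal M_J.$$

Then $0\in\mathcal M\subset WA_J+J\eta\mathbb B\subset2R\mathbb B$. The set $\mathcal M_r$ depends only on $\theta_1,\dots,\theta_r$.

**Lemma 3** *If $x\in\mathcal M$ and $\langle z^J,\theta_J\rangle\le1/2$, then $g(x)\ge R/4$.*

*Proof.* Write $x=Wa+e$ with $a\in A_J$ and $\|e\|\le1/(20C_0)$. Then $a_J<1$. With $a_0=1$ and $a_{J+1}=0$, the function $h(a)=F(Wa)$ satisfies

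$$h(a)=-\sum_{j=1}^J\psi(a_{j-1})\psi(a_j),\qquad\partial_jh=-\psi'(a_j)\big(\psi(a_{j-1})+\psi(a_{j+1})\big).$$

Every $\partial_jh$ is non-positive, and it vanishes if $a_j\ge2$. At the first $j$ with $a_j<1$, we have $\partial_jh\le-1$. So $b=-R\nabla h/\|\nabla h\|$ lies in $A_J$, and

$$\langle\nabla F(Wa),Wa-Wb\rangle=\langle\nabla h,a\rangle+R\|\nabla h\|\ge(R-2\sqrt J)\|\nabla h\|\ge R/2.$$

Replacing $Wa$ by $x$ changes the left side by at most $C_0(\sqrt J+4R)\|e\|\le R/4$. Since $Wb\in\mathcal M$, the claim follows. ∎

Put $\alpha=\eta/(4R)$. Call a vector with blocks $(y^j,z^j)$ *$r$-blind* if, for all $j>r$,

$$|\langle y^j,\theta_{j-1}\rangle|\le\alpha\|y^j\|\quad\text{and}\quad|\langle z^j,\theta_j\rangle|\le\alpha\|z^j\|.$$

**Lemma 4** *A set query at an $r$-blind vector has the same answer for $\mathcal M$ as for $\mathcal M_r$.*

*Proof.* The maximum of $\langle v,\cdot\rangle$ over the $l$-th set in the union is

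$$\mu_l=R\Big(\sum_{j\le l}\max\{\langle v,w_j\rangle,0\}^2\Big)^{1/2}+(J-l)\eta\|v\|.$$

Let $v\ne0$ be $r$-blind. For $l>r$, we have $R|\langle v,w_l\rangle|\le\eta\|v\|/2$, and therefore $\mu_l<\mu_{l-1}$. So $\langle v,\cdot\rangle$ has the same maximizers over $\mathcal M$ and over $\mathcal M_r$. Blindness is unchanged by a change of sign, so this settles nonzero linear queries. The zero query returns $0$ for both sets.

Now let $u$ be $r$-blind, and let $x$ be its projection onto $\mathcal M_r$. This set is invariant under orthogonal maps of any one block of index $j>r$. By uniqueness of the projection, each such block of $x$ is fixed by every orthogonal map that fixes the corresponding block of $u$. It is therefore a multiple of that block of $u$. Thus $v=u-x$ is $r$-blind. The point $x$ maximizes $\langle v,\cdot\rangle$ over $\mathcal M_r$, hence also over $\mathcal M$. So $x$ is the projection of $u$ onto $\mathcal M$. ∎

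Consider an algorithm with at most $J-1$ batches. Simulate it by answering batch $r$ from $\mathcal M_r$. In this simulation, batch $r$ is independent of $\theta_r,\dots,\theta_J$, and the output is independent of $\theta_J$.

Take $p=\lceil2\alpha^{-2}\ln(16QJ^2)\rceil$, and apply (7) with a union bound over at most $2QJ^2$ events. With probability at least $3/4$, every query in every batch $r$ is $r$-blind, and the output satisfies $|\langle z^J,\theta_J\rangle|\le\alpha\|z^J\|$.

On this event, Lemma 4 and induction on $r$ show that the simulated run equals the true run. A feasible output has $\alpha\|z^J\|\le2R\alpha\le1/2$, so its gap is at least $R/4$ by Lemma 3. Rescaling gives the theorem, with $J=\Theta(K_\epsilon)$ and $d=2Jp$. ∎

### D. Proof of Theorem 4

From [Peng *et al.*, 2026] we borrow the idea of spreading each hidden direction over all components, behind a radial map and a smooth gate. A chain of $J$ such directions occupies a ball of radius about $\sqrt J$, but our diameter allows only about $\sqrt{J/\kappa}$. We therefore fold the chain. Each completed link is recorded in a flag of length about $\kappa^{-1/2}$ and is then switched off.

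**The instance.** Let $1\le\nu\le n$ be an integer, and put $\kappa=\sqrt\nu$. The variables are $x=(x^1,\dots,x^J)$ and $y=(y^1,\dots,y^J)$. Each $y^j$ lies in $\mathbb R^p$, and each $x^j$ consists of $\nu$ sub-blocks in $\mathbb R^p$. The feasible set is $\mathcal M=\{\|x\|\le R,\ \|y\|\le R\}$.

Draw independent uniform unit vectors $e_j\in\mathbb R^p$ and $u_{ij}$, the latter in the $i$-th sub-block of $x^j$. Put $\theta_j=\kappa^{-1}\sum_{i=1}^\nu u_{ij}$, which is a unit vector. Fix two smooth functions:

- $\Gamma$ is non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
- $\Phi$ has $\Phi(0)=0$ and $0\le\Phi'\le1$. Its derivative is $1$ on $(-\infty,-1]\cup[1,2]$ and $0$ on $[-\frac12,\frac12]\cup[3,\infty)$.

Define

$$z_j=\langle\theta_j,\sigma(x^j)\rangle,\quad z_{ij}=\kappa\langle u_{ij},\sigma(x^j)\rangle,\quad b_j=\sqrt\kappa\langle e_j,y^j\rangle,\quad\phi_j=\Gamma(b_j),$$

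with $z_0=\phi_0=1$ and $\phi_{J+1}=0$. Let $\zeta=1/(256\max\Gamma')<1$, and let $A$ be an absolute constant chosen below. For $i\le\nu$, set

$$\begin{aligned}F_i=\tfrac12\|x\|^2-\sum_{j=1}^J\Big[&\Gamma(4z_{j-1})\big(2+z_{ij}-\phi_j(2+z_j)\big)+\phi_{j-1}(1-\phi_j)z_{j-1}\\&+\zeta\big(\Gamma(8z_j)+\phi_{j+1}\big)\big(2+\psi(b_j)\big)+A\Phi(b_j)\Big].\end{aligned}\tag{9}$$

The average of $z_{ij}$ over $i$ is $z_j$. So in the mean $F$, the first term of the bracket becomes $\Gamma(4z_{j-1})(1-\phi_j)(2+z_j)$.

**Regularity.** Each bracket of $F$ is bounded above by a constant, and $F(0)\le0$. Hence $F(0)-\inf F=O(J)$.

The term $\Gamma(4z_{j-1})z_{ij}$ contains no flag, and its Hessian has norm $O(\kappa)$. The remaining terms have bounded first and second derivatives in $(z,b)$, so their Hessians in $(x,y)$ also have norm $O(\kappa)$. Each bracket involves only neighboring blocks, which gives $\|\nabla^2F_i\|=O(\kappa)$. Since $\|\nabla F_i(0)\|=\kappa$, the gradient has norm $O(\kappa R)$ on $4R\mathbb B$.

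As in [Carmon *et al.*, 2020], we compose each $F_i$ with a soft projection, here $w\mapsto2R\sigma(w/(2R))$ for $w=(x,y)$. This map is the identity near $\mathcal M$. Its first two derivatives are $O(1)$ and $O(1/R)$, so the Hessian bound $O(\kappa)$ is preserved. Its range lies in $4R\mathbb B$. We may therefore assume that all queries to (9) have norm at most $4R$.

To obtain $n$ components, repeat each $F_i$ exactly $\lfloor n/\nu\rfloor$ times and add zero functions. This multiplies the mean by a factor in $[1/2,1]$, which affects only $C$.

**Lemma 5** *If $(x,y)\in\mathcal M$ and $b_J<1$, the gap of $F$ at $(x,y)$ is at least $\zeta R/2$.*

*Proof.* The gap is the sum of two non-negative terms,

$$g_x=R\|\nabla_xF\|+\langle\nabla_xF,x\rangle,\qquad g_y=R\sqrt\kappa\|\nabla_bF\|+\langle\nabla_bF,b\rangle.$$

*The flags.* Differentiating gives

$$-\partial_{b_j}F=\zeta\big(\Gamma(8z_j)+\phi_{j+1}\big)\psi'(b_j)+A\Phi'(b_j)+\Gamma'(b_j)E_j,$$

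where $|E_j|$ is bounded by an absolute constant independent of $A$. Since $\Phi'=1$ on the support of $\Gamma'$, a sufficiently large $A$ ensures that

$$-\partial_{b_j}F\ge\zeta\big(\Gamma(8z_j)+\phi_{j+1}\big)\psi'(b_j)+\Phi'(b_j)\ge0.\tag{10}$$

This derivative vanishes when $b_j\ge3$. Hence

$$g_y\ge(R\sqrt\kappa-3\sqrt J)\|\nabla_bF\|\ge\tfrac12R\|\nabla_bF\|,$$

and we are done unless $\|\nabla_bF\|<\zeta$.

In that case, (10) forces every $b_l$ into $(-1,1)\cup(2,\infty)$. It also shows that $|b_l|<1$ implies $z_l<1/4$ and $\phi_{l+1}=0$. Since $b_J<1$, there is an index $j\le J$ such that

$$\phi_l=1\ \text{ for }l<j,\qquad\phi_l=0\text{ and }z_l<\tfrac14\ \text{ for }l\ge j.\tag{11}$$

*The chain.* Write $\sigma'$ for the Jacobian of $\sigma$. Then $\nabla_{x^l}F=x^l-\pi_l\sigma'(x^l)\theta_l$, where

$$\begin{aligned}\pi_l={}&\Gamma(4z_{l-1})(1-\phi_l)+4\Gamma'(4z_l)(1-\phi_{l+1})(2+z_{l+1})\\&+\phi_l(1-\phi_{l+1})+8\zeta\Gamma'(8z_l)(2+\psi(b_l)).\end{aligned}$$

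The second and third terms are absent for $l=J$. All four terms are non-negative.

By (11), only the fourth term can be nonzero when $l\notin\{j-1,j\}$. It is at most $1/8$, and it vanishes unless $\|x^l\|>1/8$. We also have $\langle\sigma'(x^l)\theta_l,x^l\rangle=\psi'(\|x^l\|)\langle\theta_l,x^l\rangle$. It follows that $\langle\nabla_{x^l}F,x^l\rangle\ge0$ for these $l$, and for every $l$ with $\|x^l\|\ge2$. At most two blocks remain, each of norm below $2$. Therefore

$$g_x\ge(R-4)\|\nabla_xF\|\ge\tfrac12R\|\nabla_xF\|.$$

Choose $l=j-1$ if $z_{j-1}<1/2$, and $l=j$ otherwise. In both cases $\pi_l\ge1$ and $z_l<1/2$. Put $r=\|x^l\|$. If $r\le1$, then $\langle\nabla_{x^l}F,\theta_l\rangle=z_l-\pi_l\le-1/2$.

If $r>1$, put $\omega=\langle\theta_l,x^l\rangle/r=z_l/\psi(r)<1/2$. There are two cases.

- If $r\ge2$ or $\omega\le0$, the component of $\nabla_{x^l}F$ along $x^l$ is $r-\pi_l\psi'(r)\omega\ge1$.
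- Otherwise, its component orthogonal to $x^l$ has norm $\pi_l\frac{\psi(r)}r\sqrt{1-\omega^2}\ge\sqrt3/4$.

Thus $\|\nabla_xF\|\ge2/5$, and $g_x\ge R/5\ge\zeta R/2$. ∎

**What a query reveals.** Suppose that a point satisfies

$$z_l<\tfrac18\quad\text{and}\quad|b_l|<\tfrac12\qquad\text{for all }l\ge j.\tag{12}$$

Near this point, $\phi_j=0$ and the brackets of (9) with index above $j$ vanish. Bracket $j$ equals $\Gamma(4z_{j-1})(2+z_{ij})+\phi_{j-1}z_{j-1}$. Let $F_i^j$ be the function obtained by making these substitutions everywhere. It involves only $u_{ij}$ and the hidden vectors of the blocks below $j$.

Divide the queries into at most $J-1$ phases of $\lceil\nu/1024\rceil$ queries each. Simulate the algorithm by answering phase $j$ from the functions $F_i^j$, sampling each hidden vector only when an answer first involves it.

When a query of phase $j$ is chosen, fewer than $\nu/1024$ of the vectors $u_{ij}$ have been sampled. No $u_{il}$ with $l>j$, and no $e_l$ with $l\ge j$, has been sampled. Given the past, the unsampled vectors are independent and uniform.

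Apply (7) with $\alpha=1/(16R\sqrt\kappa)$ to each unsampled vector and the corresponding sub-block of each query and of the output. For large $p$, all these inequalities hold together with probability at least $3/4$.

On this event, consider a query of phase $j$ and an index $l\ge j$. We have $|b_l|\le4R\sqrt\kappa\,\alpha=1/4$. By Cauchy-Schwarz and $\|\sigma\|\le2$, the sampled vectors contribute less than $2\sqrt{\nu/1024}/\kappa=1/16$ to $z_l$. The unsampled ones contribute at most $2\alpha<1/16$. So (12) holds at every query, and the simulated run equals the true run. The vector $e_J$ is never sampled, so a feasible output has $b_J<1$, and Lemma 5 applies.

For part (a), take $\nu=\min\{n,\lfloor(c_1LD^2/\epsilon)^2\rfloor\}=\Theta(N)$. By (8), the phases contain $(J-1)\lceil\nu/1024\rceil=\Omega(\sqrt NK_\epsilon)$ queries.

For part (b), take $\nu=1$ and let each phase be one batch. All queries of batch $j$ are chosen before $u_{1j}$ is sampled, so the same argument covers $J-1=\Omega(K_\epsilon)$ batches. ∎

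### E. Proof of Corollary 1

Theorem 4(a) gives the bound $\Omega(\sqrt NK_\epsilon)$ in both parts. Theorem 3 with $Q=1$ gives the bound $\Omega(K_\epsilon)$ on set queries.

For part 1, fix one type of query, and answer the other type immediately. Run each thread in turn until it issues a query of the fixed type or produces the output. One of these must happen, because the algorithm is non-blocking. Once $P$ queries are pending, answer them together and repeat. This schedule turns the program into a batched algorithm with exactly $P$ queries in every answered batch. By Theorems 3 and 4(b), it needs more than $cK_\epsilon$ batches for either type of query.

For part 2, start $\tau+1$ iterations together, and run each until its set query or its end. Answer the set queries as one batch, finish all the iterations, and repeat. This schedule satisfies Assumption 4, and $T$ iterations use at most $\lceil T/(\tau+1)\rceil$ batches. Theorem 3 allows full knowledge of $f$, so $T=\Omega((\tau+1)K_\epsilon)$ regardless of the number of gradient queries. ∎
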